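# Approximately Minimizing Class Variable Parameters in Polynomial Time for Bayesian Network Classifiers with Bounded Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network optimal classifier (BNOC) is an I-map with the fewest class variable parameters among the structures in which the class variable has no parent. The known methods for learning it have no polynomial time bound, and their guarantees are asymptotic. This study shows that a Bayesian network classifier of comparable size can be learned in polynomial time, if it must approximate the class posterior but need not be an I-map. Suppose that the variables have boundedly many states and that, in a BNOC, the children of the class variable have boundedly many parents. The rest of the network is arbitrary. (1) For every fixed accuracy, we learn a classifier whose number of class variable parameters is within a constant factor of that of the BNOC, without faithfulness or positivity. (2) For positive distributions, we attain total variation error $\varepsilon$ with $O(s+1/\varepsilon)$ class variable parameters, where $s$ is the fewest of any classifier with bounded families and the true class posterior. The time and sample size are polynomial in the number of features, $1/\varepsilon$, and a condition number. (3) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent of $1/\varepsilon$ in (2) cannot be lowered, even at the price of a factor polynomial in the number of features.

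**Keywords:** Bayesian networks; classification; structure learning; logistic regression; approximation algorithms

## 1 Introduction

A Bayesian network classifier (BNC) computes class probabilities from a product of tables. Both its accuracy and its size depend on its structure. Friedman et al. (1997) observed that a structure which fits the joint distribution well can classify poorly, and they pointed to the conditional log likelihood as the appropriate criterion. That criterion does not decompose over the variables, so later work turned to greedy search or to decomposable surrogates (Grossman and Domingos, 2004; Carvalho et al., 2011).

Sugahara et al. (2026) gave the problem a precise target: the true class posterior should be estimated with the smallest *number of class variable parameters* (NCP). They defined the BNOC to meet this target and searched for it by branch-and-bound and by integer programming. Their methods are asymptotically correct, but neither has a polynomial time bound. They left larger networks as future work.

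There are good reasons to expect the problem to be difficult. Finding an I-map with the fewest parameters is NP-hard even with unlimited data (Chickering et al., 2004; Bhattacharyya et al., 2024a). Efficient methods that return a Bayesian network take one of two routes. Some restrict the graph, for example to trees (Chow and Liu, 1968) or to a known chordal skeleton (Bhattacharyya et al., 2024b). Others assume a condition that identifies the graph (Cheng and Greiner, 1999; Gao and Aragam, 2021). Undirected models are easier to learn (Abbeel et al., 2006; Klivans and Meka, 2017). However, the standard way to turn one into a Bayesian network is to make its graph chordal, at a cost exponential in the treewidth.

This study keeps the BNOC as the benchmark and keeps an ordinary BNC on the original variables as the output. It drops the requirement that the output be an I-map, and it allows an error $\varepsilon$ in the class posterior. Let $n$ be the number of features. We assume throughout that the variables have boundedly many states and that each child of the class variable in the benchmark has boundedly many parents. We obtain the following four results.

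1. A logistic model with $m=O(n)$ terms of bounded order can be converted into a BNC with NCP $O(m+1/\varepsilon)$, whatever its treewidth. The two posteriors agree to any prescribed precision outside a set of probability $\varepsilon$ (Theorem 1).
2. For a positive distribution, a BNC with NCP $O(s+1/\varepsilon)$ can be learned in time polynomial in $n$, $1/\varepsilon$, and a condition number. Here $s$ is the smallest NCP of any BNC with bounded families and the true class posterior, so it is at most the NCP of the BNOC (Theorem 2).
3. For every fixed $\varepsilon$, a BNC whose NCP is within a constant factor of that of the BNOC can be learned in polynomial time from polynomially many samples. No faithfulness, positivity, or condition number is involved (Theorem 3).
4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the bound in the second result cannot be replaced by $n^{O(1)}\varepsilon^{\gamma-1}$ for any $\gamma>0$ (Theorem 4 and Corollary 1).

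To our knowledge, these are the first polynomial-time approximation guarantees for NCP that need no condition identifying the structure. The constants are large, and the constant in the third result grows exponentially in roughly $1/\varepsilon$ when the error is measured by Kullback–Leibler divergence.

## 2 Background

This section fixes the notation for BNCs and logistic models.

### 2.1 Bayesian network classifiers

Let $X_0$ be the class variable and $X_1,\dots,X_n$ the features. The variable $X_i$ has $r_i$ states, where $2\le r_i\le r$. We write $x$ for a feature vector, $x_{\mathbf W}$ for its restriction to a set $\mathbf W$, and $q(\mathbf W)$ for the number of configurations of $\mathbf W$. The true distribution is $P$.

A *class-rooted DAG* (CRDAG) is a directed acyclic graph $G$ on these variables in which $X_0$ has no parent. In this paper, a BNC $B$ is a CRDAG together with conditional probability tables, and $P_B$ is its distribution. With $\Pi_i$ denoting the parent set of $X_i$,

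$$\mathrm{NCP}(B)=\mathrm{NCP}(G)=r_0-1+\sum_{i:\,X_0\in\Pi_i}(r_i-1)\,q(\Pi_i).$$

If $X_0$ has $k$ children, then $\mathrm{NCP}(G)\ge 2k+1$. The graph $G$ is an *I-map* if $P$ factorizes according to it. A BNOC has an I-map CRDAG of smallest NCP (Sugahara et al., 2026).

**Definition 1 (Family Size)** *A CRDAG has* family size *at most $\ell$ if every child of $X_0$ has at most $\ell-1$ feature parents. The other features are unrestricted.*

**Definition 2 (Smallest Exact Classifier)** *$\mathrm{OPT}_\ell(P)$ is the smallest NCP of a BNC that has family size at most $\ell$ and the same class posterior as $P$.*

If a BNOC has family size at most $\ell$, then its NCP is at least $\mathrm{OPT}_\ell(P)$. We measure error by

$$\mathrm{TV}(B)=\mathbb E_{x\sim P}\,\frac12\sum_c|P(c\mid x)-P_B(c\mid x)|,\qquad \mathrm{KL}(B)=\mathbb E_{(c,x)\sim P}\log\frac{P(c\mid x)}{P_B(c\mid x)}.$$

Where $P_B(x)=0$, the total variation distance is taken to be 1. The misclassification rate of $B$ exceeds the Bayes rate by at most $2\,\mathrm{TV}(B)\le\sqrt{2\,\mathrm{KL}(B)}$.

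The numbers $r$ and $\ell$ are fixed. Constants in $O(\cdot)$ and degrees of polynomials depend only on them. Some tables are specified by real-valued formulas. Computing them to relative precision $\beta/n$ changes the log posterior by $O(\beta)$, and we ignore this rounding.

### 2.2 Logistic models

**Definition 3 (Logistic Model)** *A* logistic model with $m$ terms *is a function*

$$f(c,x)=f_0(c)+\sum_{j=1}^m f_j(c,x_{\mathbf W_j}),\qquad |\mathbf W_j|\le\ell.$$

*Its class posterior is $P_f(c\mid x)\propto\exp f(c,x)$, and its* loss *on $(c,x)$ is $-\log P_f(c\mid x)$.*

A BNC with positive tables, family size at most $\ell$, and $k$ children of $X_0$ gives a logistic model with $k$ terms. The converse fails in general, because the tables must be normalized. Roos et al. (2005) proved that the two models coincide under a perfectness condition on the graph. Varando et al. (2015) characterized the decision functions when the features form no v-structure. Adding edges until these conditions hold can increase NCP exponentially, even when every variable has bounded degree.

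## 3 Converting Logistic Models into Bayesian Network Classifiers

The following theorem removes the dependence on treewidth.

**Theorem 1** *Let $f$ be a logistic model with $m\ge1$ terms, and put*

$$\rho=\lceil m/n\rceil,\qquad A=m\log(2r)+\sum_{j=1}^m(\max f_j-\min f_j).$$

*Let $Q$ be any distribution of the features, and let $\eta,\beta\in(0,1)$. There are a BNC $B$ on the same variables and a set $E$ with $Q(E)\le\eta$ such that*

$$\mathrm{NCP}(B)\le\min\left\{2^{O(\rho)}\left(m+1/\eta\right),\ 2^{O(\sqrt m)}\right\}\tag{1}$$

*and, for all $c$ and $x$,*

$$|\log P_B(c\mid x)-\log P_f(c\mid x)|\le\beta+A\,\mathbf 1[x\in E].\tag{2}$$

*Given $f$ and $O(\eta^{-2}\log(2/(\eta\delta)))$ samples from $Q$, such a $B$ is found with probability at least $1-\delta$. The time is polynomial in $n$, the sample size, and the bound in (1).*

The proof is in the appendix. The idea is easiest to see for two classes and features with values $\pm1$. The log odds of a BNC is then a sum of one increment per feature. The only restriction on an increment is that, for each configuration of its parents, it changes sign with its own feature or vanishes. An arbitrary function $\varphi_i$ of earlier features violates this restriction. However,

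$$A_ix_i-A_{i-1}x_{i-1}+\varphi_i$$

satisfies it as soon as $A_i>A_{i-1}+\max|\varphi_i|$, and the added terms telescope. A chain of features can therefore carry arbitrary terms, and it leaves only one unwanted term at its end.

About $\log_2(1/\eta)$ further features remove that term. We choose a rare configuration of them, and the first one that departs from this configuration subtracts the unwanted term. The subtraction fails only on the rare configuration. The cost $1/\eta$ is thus paid once for the whole model.

Encoding a potential by an added child whose value is always observed is the device of virtual evidence (Pearl, 1988). The construction here obtains a similar effect without adding variables. It also uses the classical expansion around a reference configuration (Besag, 1974).

## 4 Logistic Regression for Learning Nearly Minimal Classifiers

By Theorem 1, it suffices to find a logistic model with few terms. No search over variable-orders is needed.

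Let $\phi(c,x)\in\{0,1\}^p$ list the indicators $\mathbf 1[c=c',\,x_{\mathbf S}=a]$, where $c'\ne1$, $|\mathbf S|\le\ell$, and no entry of $a$ is the first state. Thus $p=O(n^\ell)$. The posterior of every logistic model is proportional to $\exp\langle w,\phi(c,x)\rangle$ for a unique $w$. Let $\lambda$ be the smallest eigenvalue of the Fisher information

$$I=\mathbb E_{x\sim P}\,\mathrm{Cov}_{c\sim P(\cdot\mid x)}\,\phi(c,x).$$

Both of our algorithms receive two independent datasets $D$ and $D'$ of size $N$.

**Algorithm 1** (logistic regression based method)

1. Minimize the average loss on $D$ over $\|w\|_2\le N$, to within $1/N$.
2. Set every coefficient of magnitude at most $N^{-1/4}$ to zero.
3. Consider the nonempty sets $\mathbf S$ that still have a nonzero coefficient. By greedy set cover, choose sets $\mathbf W_1,\dots,\mathbf W_m$ of size at most $\ell$ so that each such $\mathbf S$ lies in one of them. Stop with failure if $m>\ell n$.
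4. Group the coefficients into $m$ terms, using one zero term if $m=0$. Apply Theorem 1 with $\eta=\varepsilon/2$, $\beta=\varepsilon/4$, and the features in $D'$.

**Theorem 2** *Let $P$ be strictly positive with $s=\mathrm{OPT}_\ell(P)<\infty$, and let $\varepsilon,\delta\in(0,1)$. Suppose that $N$ exceeds a fixed polynomial in $n$, $1/\lambda$, $1/\varepsilon$, and $\log(1/\delta)$. Then Algorithm 1 runs in time polynomial in $N$ and, with probability at least $1-\delta$, returns a BNC $B$ with*

$$\mathrm{TV}(B)\le\varepsilon,\qquad \mathrm{NCP}(B)\le\min\left\{O(s+1/\varepsilon),\ 2^{O(\sqrt s)}\right\}.$$

The algorithm needs to know neither $s$ nor $\lambda$. The next proposition bounds $\lambda$ under a standard condition, by an argument of the kind used by Klivans and Meka (2017).

**Proposition 1** *Suppose that every state of each of $X_0,\dots,X_n$ has conditional probability at least $\alpha$ given any configuration of the other variables. Then $\lambda\ge\alpha^{\ell+1}/\mathrm{poly}(n)$.*

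Both proofs are in the appendix. In particular, $\lambda>0$ for every strictly positive $P$, so the conclusion of Theorem 2 holds with probability tending to one as $N\to\infty$.

## 5 Convex Programming for Learning without Positivity

The eigenvalue $\lambda$ can be exponentially small when the classes are well separated or when some features are nearly determined by others. This section removes $\lambda$ by comparing with an I-map. We solve a convex relaxation whose objective already includes the cost of rounding to few terms. Put

$$\varepsilon'=\varepsilon/14,\qquad \tau=12r\log(2r/\varepsilon'),\qquad \Lambda=r\tau,\qquad T=\lceil\tau^2/\varepsilon'\rceil,\qquad \zeta=\frac{\varepsilon'}{3(n+1)}.$$

Let $\mathcal H$ be the set of functions $h(c,x_{\mathbf W})$, with $|\mathbf W|\le\ell$, whose values are multiples of $\zeta$ in $[-\Lambda,0]$. Its size is polynomial in $n/\varepsilon$. For a distribution $\mu$ on $\mathcal H$ and classes $a$ and $b$, let

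$$\psi_\mu(b,a,x)=\sum_{h\in\mathcal H}\mu(h)\left(e^{(h(b,x)-h(a,x))/T}-1\right).$$

For $0\le j\le m$, define

$$\Phi_m(\mu;h_1,\dots,h_j)=\frac1N\sum_{(a,x)\in D}\log\sum_b\exp\Big((m-j)\,\psi_\mu(b,a,x)+\frac1T\sum_{i\le j}\big(h_i(b,x)-h_i(a,x)\big)\Big).$$

For $j=0$, this is a convex function $\Phi_m(\mu)$. For $j=m$, it is the average loss of the logistic model $\sum_i h_i/T$.

**Algorithm 2** (convex programming based method)

1. For each $k'=0,\dots,n$, put $m=T(k'+1)$ and do the following.
   - Find $\mu$ that minimizes $\Phi_m(\mu)$ to within $\varepsilon'$.
   - For $j=1,\dots,m$, choose $h_j\in\mathcal H$ to minimize $\Phi_m(\mu;h_1,\dots,h_j)$.
   - Put $f^{(k')}=\sum_j h_j/T$.
2. Select the smallest $k'$ for which the average loss of $f^{(k')}$ on $D$ is within $6\varepsilon'$ of the least of these $n+1$ losses.
3. Apply Theorem 1 to $f^{(k')}$ with $\eta=\varepsilon'/A$, $\beta=\varepsilon'$, and the features in $D'$.

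**Theorem 3** *Let $P$ be any distribution that has an I-map CRDAG $G$ of family size at most $\ell$, and let $\varepsilon,\delta\in(0,1)$. Let $k$ be the number of children of $X_0$ in $G$, and put $\rho=\lceil T(k+1)/n\rceil\le2T$. Suppose that $N$ exceeds a fixed polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$. Then Algorithm 2 runs in time $2^{O(T)}\mathrm{poly}(N)$ and, with probability at least $1-\delta$, returns a BNC $B$ with*

$$\mathrm{KL}(B)\le\varepsilon,\qquad \mathrm{NCP}(B)\le2^{O(\rho)}\,\frac T\varepsilon\,\mathrm{NCP}(G).$$

The proof is in the appendix. Because $T=O(\varepsilon^{-1}\log^2(2/\varepsilon))$, the approximation factor is a constant for fixed $\varepsilon$. It is polynomial in $1/\varepsilon$ when $n\ge T(k+1)$. The features that are not children of $X_0$ may depend on their predecessors in an arbitrary way.

The rounding combines Maurey's sampling argument (Pisier, 1981) with pessimistic estimators (Raghavan, 1988). The I-map enters through an inequality related to the Hellinger affinities of Kakutani (1948).

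## 6 Hardness of Reducing the Additive Term

One might hope to remove the term $1/\varepsilon$ from Theorem 2, because a classifier with NCP $s$ and no error exists. The following theorem shows that the term has a computational cause.

**Theorem 4** *Let all variables be binary. Let $P$ have uniformly distributed features and log odds given by an explicit polynomial of degree at most five with values in $[-1,1]$. It is NP-hard to distinguish the following two cases.*

1. *$\mathrm{OPT}_7(P)\le128n+1$.*
2. *Every BNC $B$ with $\mathrm{NCP}(B)<2^{\sqrt n/200}$, of any family size, satisfies*

$$\mathrm{TV}(B)\ge\frac1{3000\,n^2\,(\mathrm{NCP}(B)+8n)}.$$

**Corollary 1** *Let $r=2$ and $\ell=7$, and fix $C>0$ and $\gamma\in(0,1]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner that runs in time polynomial in $n$, $1/\lambda$, and $1/\varepsilon$ achieves*

$$\mathrm{TV}(B)\le\varepsilon\quad\text{and}\quad\mathrm{NCP}(B)\le n^C\varepsilon^{\gamma-1}$$

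*with probability $2/3$ on all the distributions covered by Theorem 2.*

Both proofs are in the appendix. Theorem 4 also shows that the smallest NCP of an exact classifier is NP-hard to approximate within a factor $2^{\Omega(\sqrt n)}$. Thus the square root in the second bound of Theorem 2 appears in the lower bound as well.

The hardness concerns the benchmark $\mathrm{OPT}_\ell$. The distributions in the first case need not have small I-maps, so we do not claim a lower bound relative to the BNOC.

## 7 Conclusions

For bounded numbers of states and bounded families, the class posterior can be learned to any fixed accuracy in polynomial time by a BNC whose NCP is within a constant factor of that of the BNOC. For well-conditioned positive distributions, the factor does not depend on the accuracy, and the comparison is with the smallest exact classifier with bounded families. Accuracy then costs an additive $O(1/\varepsilon)$ parameters, and this exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

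The learned network represents only the class posterior. Its edges do not express conditional independence, and an explanation should be read from the logistic terms from which it was built. Two questions remain open. The first is whether the factor in Theorem 3 can always be made polynomial in $1/\varepsilon$. The second is whether the additive term is necessary when the benchmark is the BNOC itself.

## Appendix A.

This appendix proves the results in the order in which they were stated. The first lemma describes which functions a table can contribute to the log posterior.

**Lemma 1** *Let $\mathbf Y$ and $\mathbf W$ be disjoint sets of features, with configurations $y$ and $w$, and let $e(c,y,w)$ be a real function.*

*(a) Suppose that $e(c,y^\circ,w)=0$ for a fixed $y^\circ$ and all $c$ and $w$. For every $\beta>0$, there are a positive table $\theta(y\mid c,w)$ and a function $\nu(y,w)$ with $|\log\theta-e-\nu|\le\beta$.*

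*(b) Suppose that $e=A'\,\mathbf 1[y=y_c]+\varphi(c,y,w)$, where $y_1,\dots,y_{r_0}$ are distinct and $A'\ge\max\varphi-\min\varphi+\log(2r)$. There are a positive table $\theta$ and a function $\nu(y,w)$ with $\log\theta=e+\nu$.*

**Proof** Fix $w$ and omit it from the notation.

(a) Put $\theta(y\mid c)=\xi\exp e(c,y)$ for $y\ne y^\circ$, and give the remaining mass to $y^\circ$. For small $\xi>0$, this mass lies in $[e^{-\beta},1]$. Take $\nu(y^\circ)=0$ and $\nu=\log\xi$ elsewhere.

(b) We need positive weights $\omega(y)=\exp\nu(y)$ with $\sum_y\omega(y)\exp e(c,y)=1$ for every $c$. Give the configurations other than $y_1,\dots,y_{r_0}$ a weight so small that they contribute at most $1/2$ to each sum. In the unknowns $u_c=\omega(y_c)\exp e(c,y_c)$, the equations become $u+Ku=v$ with $v\in[1/2,1]^{r_0}$. The matrix $K$ has zero diagonal, and for $c\ne c'$,

$$0<K_{cc'}=\exp\big(e(c,y_{c'})-e(c',y_{c'})\big)\le 1/(2r).$$

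Its row sums are therefore less than $1/2$. Hence $u\mapsto v-Ku$ is a contraction that maps $[0,1]^{r_0}$ into $(0,1]^{r_0}$. Its fixed point is a positive solution. ■

By the chain rule, a table for $\mathbf Y$ is realized in a BNC by giving each feature of $\mathbf Y$ the parents $X_0$, $\mathbf W$, and the earlier features of $\mathbf Y$. The function $\nu$ does not depend on $c$, so it cancels from the class posterior.

**Proof of Theorem 1** Let $d_u$ be the number of sets $\mathbf W_j$ that contain $X_u$. Renumber the features so that $d_1\ge\dots\ge d_n$. Then $d_u\le\ell m/u$. Two features are *neighbors* if they lie in a common $\mathbf W_j$. We give two constructions, both consistent with this order. A feature that receives no table below is uniform and has no parent.

*First construction.* Fix any feature vector $z$, and put $x^u=(x_1,\dots,x_u,z_{u+1},\dots,z_n)$. Then

$$f(c,x)=f(c,z)+\sum_{u=1}^n\big(f(c,x^u)-f(c,x^{u-1})\big).\tag{3}$$

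The $u$-th difference vanishes when $x_u=z_u$. It depends only on $c$, $x_u$, and the earlier neighbors of $X_u$. The number of these neighbors is at most $\min\{u,\ell^2m/u\}\le\ell\sqrt m$.

Apply Lemma 1(a), with tolerance $\beta/(2n)$, to each of the at most $\ell m$ features with $d_u>0$. Take the class prior proportional to $\exp f(c,z)$. Up to a function of $x$ alone, $\log P_B(c,x)$ is then within $\beta/2$ of $f(c,x)$. This gives (2) with $E=\emptyset$, and

$$\mathrm{NCP}(B)\le r+\ell m\,r^{2+\ell\sqrt m}\le2^{C_1\sqrt m}$$

for a constant $C_1$.

Put $b=\lceil\log_2r\rceil$. Since $m\le\rho n$, we have $C_1\sqrt m\le C_1^2\rho/2+n/2$. If $n<4b$ or $2/\eta>2^{\lfloor n/2\rfloor}$, the NCP above is therefore at most $2^{O(\rho)}/\eta$, and the theorem follows. From now on, assume that neither condition holds.

*Second construction: the exceptional set.* Let $\mathbf Z$ be the shortest final segment of the order with $q(\mathbf Z)\ge2/\eta$. Then $|\mathbf Z|\le n/2$ and $q(\mathbf Z)\le2r/\eta$. Let $\mathbf M$ be the set of the other features. Choose a configuration $z$ of $\mathbf Z$ with $Q(x_{\mathbf Z}=z)\le\eta$, and put $E=\{x:x_{\mathbf Z}=z\}$. Such a $z$ exists by averaging. A least frequent configuration in the sample has frequency at most $\eta/2$. By Hoeffding's inequality and a union bound, it is a valid choice with probability at least $1-\delta$.

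*Assigning the terms.* Put $\Gamma=4\ell\rho b$ and $H=\lceil m/\Gamma\rceil$. Then $Hb<n/4+b\le|\mathbf M|$. Starting from the end of $\mathbf M$ and moving backward, cut off consecutive blocks $\mathbf Y_1,\dots,\mathbf Y_H$ of $b$ features each. Because the degrees are sorted, $\mathbf Y_1\cup\dots\cup\mathbf Y_t$ meets at most

$$tb\cdot\ell m/|\mathbf M|\le t\Gamma$$

of the sets $\mathbf W_j$.

List first the terms that meet $\mathbf Y_1$, then the remaining terms that meet $\mathbf Y_2$, and so on, and finally all other terms. Divide the list into consecutive groups of $\Gamma$ terms, of which the last may be shorter. By the bound above, no term in group $t$ meets $\mathbf Y_1,\dots,\mathbf Y_{t-1}$. Let $\varphi_t$ be the sum of group $t$ with $x_{\mathbf Z}$ replaced by $z$. It depends on $c$ and on at most $\ell\Gamma$ features, all of which belong to $\mathbf Y_t$ or precede it.

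*The chain.* Choose distinct configurations $y_{t,1},\dots,y_{t,r_0}$ of each $\mathbf Y_t$. Starting from $A_{H+1}=0$ and $\Psi_{H+1}=0$, define

$$A_t=A_{t+1}+\max\varphi_t-\min\varphi_t+\log(2r),\qquad \Psi_t(c,x)=A_t\,\mathbf 1[x_{\mathbf Y_t}=y_{t,c}].$$

Then $A_1\le A$. Lemma 1(b) applies to $\Psi_t+(\varphi_t-\Psi_{t+1})$ and gives a table for $\mathbf Y_t$. Take the class prior proportional to $\exp f_0(c)$. Up to a function of $x$, the prior and these tables contribute exactly

$$f_0+\sum_{t=1}^H(\Psi_t-\Psi_{t+1}+\varphi_t)=f(c,x_{\mathbf M},z)+\Psi_1(c,x).\tag{4}$$

*Removing the last term.* Put $g(c,x)=f(c,x)+\Psi_1(c,x)\,\mathbf 1[x\in E]$. The right side of (4) is $g(c,x_{\mathbf M},z)$. Expand $g(c,x)-g(c,x_{\mathbf M},z)$ over the features of $\mathbf Z$, as in (3). The difference for $X_u\in\mathbf Z$ vanishes when $x_u=z_u$. Apart from $c$ and $x_u$, it depends only on the earlier neighbors of $X_u$, on $\mathbf Y_1$, and on the earlier features of $\mathbf Z$.

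Apply Lemma 1(a) to each difference with tolerance $\beta/(2n)$. Up to a function of $x$, $\log P_B(c,x)$ is now within $\beta/2$ of $g(c,x)$. Since $0\le g-f\le A\,\mathbf 1[x\in E]$, we obtain (2).

*Counting the parameters.* There are $Hb\le m+b$ features in the blocks, and each contributes at most $r^{1+2b+\ell\Gamma}$ parameters. A feature $X_u\in\mathbf Z$ has $u>n/2$, so $d_u\le2\ell\rho$. It contributes at most

$$r^{1+b+2\ell^2\rho}\,q(\mathbf Z\cap\{X_1,\dots,X_u\}).$$

The last factor at least doubles with each step in $u$, so these factors sum to at most $2q(\mathbf Z)\le4r/\eta$. Therefore $\mathrm{NCP}(B)\le2^{O(\rho)}(m+1/\eta)$.

We choose the smaller of the two structures before computing any table, which gives (1). Lemma 1 needs at most one linear system of size $r_0$ per parent configuration, which gives the time bound. ■

**Proof of Theorem 2** Take a BNC that attains $s$, and let $k\le\min\{n,s/2\}$ be the number of children of $X_0$ in it. Its tables are positive because $P$ is. Hence $P(c\mid x)\propto\exp\langle w^*,\phi(c,x)\rangle$ for a vector $w^*$. Every nonempty set with a nonzero coefficient in $w^*$ lies in one of $k$ sets of size at most $\ell$. Moreover,

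$$\lambda\|w^*\|_2^2\le w^{*\top}Iw^*\le\mathbb E_x\sum_cP(c\mid x)\log^2P(c\mid x)\le r,$$

so $w^*$ is feasible in Step 1.

Let $\hat L$ be the average loss on $D$. At $w^*$, its gradient has mean zero and its Hessian has mean $I$. All their entries are averages of independent variables in $[-1,1]$. With probability at least $1-\delta/2$, every entry is within

$$\xi=\sqrt{2\log(8p^2/\delta)/N}$$

of its mean. Take $N$ so large that $p\xi\le\lambda/2$. Then $\|\nabla\hat L(w^*)\|_2\le\sqrt p\,\xi$, and the Hessian at $w^*$ has no eigenvalue below $\lambda/2$.

Put $t=N^{-1/4}$, and take $N$ so large that $t\le p^{-1/2}$. Adding a vector $v$ with $\|v\|_2\le t$ to $w^*$ changes each log odds by at most $\|v\|_1\le1$. Each class probability therefore decreases by a factor of at most $e$. The quadratic form of the Hessian at $w$, in a direction $u$, is the average over $D$ of

$$\min_{\kappa\in\mathbb R}\sum_cP_w(c\mid x)\big(\langle u,\phi(c,x)\rangle-\kappa\big)^2.$$

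Consequently, the Hessian has no eigenvalue below $\lambda/(2e)$ within distance $t$ of $w^*$. For $\|v\|_2=t$, it follows that

$$\hat L(w^*+v)-\hat L(w^*)\ge\frac{\lambda t^2}{4e}-\sqrt p\,\xi t>\frac1N,$$

where the last inequality holds for polynomially large $N$. By convexity, the vector found in Step 1 is within distance $t$ of $w^*$.

Step 2 therefore removes every coefficient that is zero in $w^*$, and it leaves every coefficient within $2t$ of its true value. The log posterior is then correct to within $2pt$, which is at most $\varepsilon/4$ for polynomially large $N$.

The covering problem in Step 3 has a solution with $k$ sets, and each available set covers at most $2^\ell-1$ elements. When each set covers at most $d$ elements, greedy set cover is within a factor $\sum_{i\le d}1/i$ of the optimum (Lovász, 1975). Here that factor is at most $\ell$. Hence $m\le\ell k$, the algorithm does not fail, and $\rho\le\ell$.

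Theorem 1, with failure probability $\delta/2$, now gives the bound on NCP. Outside $E$, we have $P_B(c\mid x)\ge e^{-\varepsilon/2}P(c\mid x)$, so the total variation distance is at most $\varepsilon/2$. Since $P(E)\le\varepsilon/2$, we obtain $\mathrm{TV}(B)\le\varepsilon$. Step 1 is a convex minimization with polynomially bounded dimension, radius, and gradient, so all steps take polynomial time. ■

**Proof of Proposition 1** Let $u$ be a unit vector, and put $g(c,x)=\langle u,\phi(c,x)\rangle$. Choose $(c,\mathbf S,a)$ to maximize $|u_{c,\mathbf S,a}|(2p)^{|\mathbf S|}$, and write $u^*$ for this coefficient. Then $|u^*|\ge p^{-1/2}(2p)^{-\ell}$. Every coefficient of a larger set has magnitude at most $|u^*|/(2p)$.

Fix the features outside $\mathbf S$. Consider the $2^{|\mathbf S|}$ points at which each $X_i\in\mathbf S$ takes either its first state or $a_i$. The alternating sum of $g(c,\cdot)$ over these points equals $u^*$ plus some coefficients of strict supersets of $\mathbf S$. Its magnitude is thus at least $|u^*|/2$. At one of the points, therefore, $|g(c,x)|\ge2^{-\ell-1}|u^*|$.

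This point has conditional probability at least $\alpha^\ell$. Since $g(1,x)=0$, the variance of $g(\cdot,x)$ under $P(\cdot\mid x)$ is at least $\alpha\,g(c,x)^2/2$. Hence $u^\top Iu\ge\alpha^{\ell+1}2^{-2\ell-3}p^{-1}(2p)^{-2\ell}$. ■

The next lemma is the only place where an I-map is used. Let $L^*=\mathbb E[-\log P(c\mid x)]$.

**Lemma 2** *Under the assumptions of Theorem 3, put $m=T(k+1)$. There is a distribution $\mu^*$ on $\mathcal H$, not depending on the data, with $\mathbb E\,\Phi_m(\mu^*)\le L^*+3\varepsilon'$.*

**Proof** Let $i$ range over $X_0$ and its $k$ children. Write $\theta_i(c,x)$ for the factor that the table of $X_i$ contributes to $P(c,x)$. In particular, $\theta_0(c,x)=\pi_c$ is the class prior.

We first make the logarithms of these factors bounded. For each $i$ and each configuration of its family, sort the classes by decreasing $\theta_i$. Let $h_i$ be zero on the first class. From each class to the next, let $h_i$ decrease by the smaller of $\tau$ and the decrease in $\log\theta_i$. Use $\tau$ if the next factor is zero. Then $h_i$ takes values in $[-\Lambda,0]$ and depends on at most $\ell$ features.

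Fix $(a,x)$ with $P(a,x)>0$ and a class $b$. Put

$$u_i=\log\frac{\theta_i(b,x)}{\theta_i(a,x)},\qquad \tilde u_i=h_i(b,x)-h_i(a,x).$$

Either $\tilde u_i=u_i$, or the two have the same sign and $\tau\le|\tilde u_i|\le|u_i|$. We claim that

$$\exp\Big(\frac{\tilde u_i}2+\frac{\tilde u_i^2}{6\Lambda}\Big)\le\frac{1+e^{u_i}}2.\tag{5}$$

For $y\ge0$, integrating $\tanh y\ge y/(1+y)$ gives $\log\cosh y\ge y^2/(2+2y)$. Since $|\tilde u_i|\le\Lambda$ and $\Lambda\ge4$, it follows that $\log\cosh(\tilde u_i/2)\ge\tilde u_i^2/(6\Lambda)$. The left side of (5) is thus at most $(1+e^{\tilde u_i})/2$, which proves (5) when $\tilde u_i\le u_i$. Otherwise $\tilde u_i\le-\tau$, and the left side is at most $e^{-\tau/3}\le1/2$.

Define

$$U_b=\sum_iu_i,\qquad \tilde U_b=\sum_i\tilde u_i,\qquad S_b=\sum_i\tilde u_i^2,\qquad \Xi_b=\exp\Big(\frac{\tilde U_b}2+\frac{S_b}{6\Lambda}\Big).$$

Consider the Bayesian network on the features whose tables are the averages of the tables for classes $a$ and $b$. By (5), $P(a,x)\,\Xi_b$ is at most $(\pi_a+\pi_b)/2$ times the probability of $x$ in that network. Summing over $x$, $a$, and $b$ gives

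$$\mathbb E\sum_b\Xi_b\le r.\tag{6}$$

Round each $h_i$ toward zero to a member of $\mathcal H$, and let $\mu^*$ give weight $1/(k+1)$ to each result. The rounding changes each $\tilde u_i$ by at most $\zeta$. On $[-T,T]$, the function $y\mapsto T(e^{y/T}-1)$ has derivative at most 3 and is at most $y+y^2/T$. Since $T\ge6\Lambda$, we obtain

$$m\,\psi_{\mu^*}(b,a,x)\le\tilde U_b+S_b/T+\varepsilon'.$$

If $S_b<\tau^2$, then $\tilde u_i=u_i$ for all $i$, and hence $\exp(\tilde U_b+S_b/T)\le e^{\varepsilon'}e^{U_b}$. If $S_b\ge\tau^2$, then

$$\exp(\tilde U_b+S_b/T)\le\Xi_b^2\,e^{-S_b/(6\Lambda)}\le\big(\Xi_b\,e^{-\tau/(12r)}\big)^2=\Big(\frac{\varepsilon'\,\Xi_b}{2r}\Big)^2.$$

Also, $\sum_be^{U_b}=1/P(a\mid x)\ge1$. Using $\log(v+y^2)\le\log v+2y$ for $v\ge1$ and $y\ge0$, we conclude that

$$\log\sum_b\exp\big(m\,\psi_{\mu^*}(b,a,x)\big)\le-\log P(a\mid x)+2\varepsilon'+\frac{\varepsilon'}r\sum_b\Xi_b.$$

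Taking expectations and applying (6) proves the lemma. ■

**Proof of Theorem 3** If $h$ is drawn from $\mu$, then

$$\mathbb E\,e^{(h(b,x)-h(a,x))/T}=1+\psi_\mu(b,a,x)\le e^{\psi_\mu(b,a,x)}.$$

By Jensen's inequality, a random $h_j$ drawn from $\mu$ does not increase $\Phi_m$ in expectation. The minimizing $h_j$ therefore does not increase it either. Consequently, the average loss of $f^{(k')}$ on $D$ is at most $\Phi_m(\mu)$.

All possible outputs of Step 1 lie in a fixed set of at most $(n+1)|\mathcal H|^{T(n+1)}$ models. Their losses, and the summands of $\Phi_m(\mu^*)$, lie in $[0,\,2(n+1)\Lambda+\log r]$. For polynomially large $N$, Hoeffding's inequality and a union bound show that all the corresponding averages are within $\varepsilon'$ of their means, with probability at least $1-\delta/2$.

On this event, Lemma 2 shows that $f^{(k)}$ has average loss at most $L^*+5\varepsilon'$. Every candidate has expected loss at least $L^*$, and hence average loss at least $L^*-\varepsilon'$. Step 2 therefore selects some $k'\le k$. The selected model has expected loss at most $L^*+12\varepsilon'$.

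Apply Theorem 1 with failure probability $\delta/2$. By (2),

$$\mathrm{KL}(B)\le12\varepsilon'+\beta+A\eta=\varepsilon.$$

The selected model has $m\le T(k+1)\le T\cdot\mathrm{NCP}(G)$ terms. Each has range at most $\Lambda/T\le1$, so $A=O(m)$ and $1/\eta=O(m/\varepsilon)$. The bound on NCP follows from (1).

Each minimization over $\mu$ is convex, on a simplex of polynomial dimension, with polynomially bounded gradient. Steps 1 and 2 thus take polynomial time, and Step 3 takes time $2^{O(T)}\mathrm{poly}(N)$. ■

For the remaining proofs, all variables are binary. A function $F_X$ of a feature $X$ and its feature parents is an *increment* if, for each configuration of the parents, its two values are both zero or have strictly opposite signs.

**Lemma 3** *The log odds of the BNCs with a given structure and positive tables are exactly the functions $F=F_0+\sum_XF_X$, where $F_0$ is a constant, $F_X$ is an increment for each child $X$ of $X_0$, and $F_X=0$ for the other features.*

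*Moreover, fix a variable-order consistent with the structure, and let $S_X$ be the partial sum up to and including $X$. If $X$ precedes $X'$, then $S_X$ lies between the minimum and the maximum of $S_{X'}$ over the features after $X$. The same holds with $F$ in place of $S_{X'}$.*

**Proof** The log ratio of two positive distributions on two states is either zero or takes both signs. Conversely, if $y>0>y'$, some $\theta\in(0,1)$ satisfies $\theta e^y+(1-\theta)e^{y'}=1$. The distributions $(\theta e^y,(1-\theta)e^{y'})$ and $(\theta,1-\theta)$ then have log ratio $(y,y')$. The class prior supplies $F_0$.

For the second statement, choose the later features one at a time so that every increment is nonnegative. Then do the same so that every increment is nonpositive. ■

**Proof of Theorem 4** Take a 3-CNF formula with $\nu$ variables and $\kappa$ clauses, and put $M=100(\nu+\kappa)$. We use the following features.

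- With values $\pm1$: $y_1,\dots,y_M$, one $v_a$ for each literal $a$, one $h_i$ for each variable $i$, one feature $w$, and $2M^2$ auxiliary features.
- With values in $\{0,1\}$: one $t_i$ for each variable and one $z_a$ for each literal.

Thus $2M^2\le n\le3M^2$. The features $y_j$, $t_i$, and $z_a$ form the *core*. Put $\bar y=\sum_jy_j/M$ and

$$f_1=\sum_it_i\big(1.1\,h_i+(v_i+v_{\neg i})\,\bar y\big)+M\sum_az_av_a+w\,\bar y\sum_{\text{clauses }C}\ \prod_{a\in C}z_a.$$

Let $f_2$ be $5M^2$ times the sum of the products of all pairs of distinct core features, and let

$$f=f_1+f_2+6M^4w.$$

After $\bar y$ is expanded, $f$ has at most $2M^2$ monomials. The absolute coefficients of $f_1$ sum to less than $M^2$, and those of $f_2$ sum to at most $5M^4$. Let $P$ have uniform features and log odds $f/(12M^4)\in[-1,1]$. Positive scaling preserves increments, so we work with $f$.

*(1) The formula is satisfiable.* We use the following chain. Let $g$ be the constant 1 or a $\{0,1\}$-valued feature. Let $\varphi_1,\dots,\varphi_J$ be functions that vanish when $g=0$, with $\sum_j\max|\varphi_j|<A'$. Choose $0=A_0<\dots<A_J=A'$ with $A_j-A_{j-1}>\max|\varphi_j|$. Let $u_1,\dots,u_J$ be $\pm1$-valued features placed after $g$ and after the arguments of the $\varphi_j$. Then

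$$g\,(A_ju_j-A_{j-1}u_{j-1})+\varphi_j$$

is an increment for $u_j$, and these increments sum to $A'gu_J+\sum_j\varphi_j$. We take $u_1,\dots,u_{J-1}$ to be unused auxiliary features. An empty list of functions is replaced by $\varphi_1=0$.

Fix a satisfying assignment, and assign each clause to one of its true literals. Place the core and the features $v_a$ of the false literals first. Then place the following chains, in this order.

1. One chain with $g=1$, $u_J=w$, and $A'=6M^4$. It carries the monomials of $f_2$ and those that contain $v_a$ for a false literal $a$.
2. For each true literal $a$, a chain with $g=z_a$, $u_J=v_a$, and $A'=M$. It carries the monomials of the clauses assigned to $a$, whose coefficients sum to at most $\kappa$.
3. For each variable $i$, with true literal $a$, a chain with $g=t_i$, $u_J=h_i$, and $A'=1.1$. It carries the monomials $t_iv_ay_j/M$, whose coefficients sum to 1.

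The increments sum to $f$, and each involves at most seven features. By Lemma 3, $\mathrm{OPT}_7(P)\le128n+1$.

*(2) The formula is unsatisfiable.* Let $F$ be as in Lemma 3, and suppose that every child of $X_0$ has at most $M/100$ feature parents. We show that

$$\max|F-f|>0.01.\tag{7}$$

Assume the contrary. We repeatedly use the following fact: without changing the arguments of a given increment, we can alter $y$ to make $\bar y\ge0.98$, and also to make $\bar y\le-0.98$.

*Step 1: $w$ follows the whole core.* Otherwise, let $X$ be the last core feature. Lemma 3 gives $|S_X-f_2-6M^4w|\le M^2+0.01$. Choose another core feature $X'$ on which $F_X$ does not depend. The mixed second difference of $S_X$ in $X$ and $X'$ is zero. That of $f_2+6M^4w$ has magnitude at least $5M^2$, which exceeds $4(M^2+0.01)$. This is a contradiction.

Call a literal $a$ *late* if $v_a$ follows $w$.

*Step 2: every clause contains a late literal.* Suppose that $C$ contains none. Set every $t_i$ to 0, and set $z_a=1$ exactly for $a\in C$. Then $f$ does not depend on any feature after $w$, so $|S_w-f|\le0.01$. Hence $F_w(1)-F_w(-1)$ is within $0.02$ of $12M^4+2n_C\bar y$, where $n_C\ge1$ counts the clauses contained in $C$. This cannot hold both for $\bar y\ge0.98$ and for $\bar y\le-0.98$.

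*Step 3: no variable has two late literals.* Suppose that variable $i$ does. Call the two features $v'$ and $v$, with $v'$ earlier. Set $t_i=1$ and $w=1$, and set all other $t_j$ and all $z_a$ to 0. On these configurations,

$$f=\varphi(y)+1.1\,h_i+(v+v')\,\bar y$$

for some function $\varphi$. Lemma 3 gives

$$|S_v-\varphi(y)-(v+v')\,\bar y|\le1.11.\tag{8}$$

Thus $\Delta=F_v(1)-F_v(-1)$ satisfies $|\Delta-2\bar y|\le2.22$. Moving $\bar y$ to each extreme shows that $|\Delta|\le0.26$. Because $F_v$ is an increment, $|F_v|\le0.26$.

Let $S^-=S_v-F_v$ be the partial sum just before $v$. Applying (8) to both values of $v$ gives

$$|S^--\varphi(y)-v'\bar y|\le1.37-|\bar y|.$$

By Lemma 3, the same bound holds with $S_{v'}$ in place of $S^-$. Therefore $\Delta'=F_{v'}(1)-F_{v'}(-1)$ satisfies

$$|\Delta'-2\bar y|\le2.74-2|\bar y|.$$

For $\bar y\ge0.98$ this forces $\Delta'>0$, and for $\bar y\le-0.98$ it forces $\Delta'<0$. This is a contradiction.

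By Steps 2 and 3, making the late literals true satisfies the formula. The formula is unsatisfiable, so (7) holds.

It remains to pass from (7) to the average error. Let $\mathrm{NCP}(B)<2^{\sqrt n/200}\le2^{M/100}$. By continuity, we may assume that the tables of $B$ are positive. A child of $X_0$ with $j$ feature parents contributes $2^{j+1}$ parameters, so $j<M/100$. Let $d(x)$ be the difference between the log odds of $B$ and of $P$. By (7),

$$\|d\|_\infty\ge\sigma,\qquad\text{where }\sigma=\frac{0.01}{12M^4}\ge\frac1{300n^2}.$$

An increment with $j$ feature parents has at most $2^{j+1}$ nonzero Fourier coefficients, and each monomial of $f$ has at most eight. Hence $d$ has at most $\mathrm{NCP}(B)+8n$ of them. The Cauchy–Schwarz inequality and Parseval's identity give

$$\|d\|_\infty^2\le(\mathrm{NCP}(B)+8n)\,\mathbb E\,d^2.$$

The logistic function has derivative at least $0.1$ on $[-2,2]$. Consequently,

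$$\mathrm{TV}(B)\ge0.1\,\mathbb E\min\{|d|,1\}\ge0.1\,\sigma\,\frac{\mathbb E\,d^2}{\|d\|_\infty^2}\ge\frac1{3000\,n^2\,(\mathrm{NCP}(B)+8n)}.$$

This is the second case of the theorem. ■

**Proof of Corollary 1** Suppose that such a learner exists. The distributions in Theorem 4 can be sampled in polynomial time with negligible error. They satisfy Proposition 1 with $\alpha=1/4$, so $1/\lambda$ is polynomial in $n$.

Put $\varepsilon=n^{-\lceil(C+4)/\gamma\rceil}$, and run the learner for its polynomial time bound. Estimate $\mathrm{TV}(B)$ by sampling, to within $\varepsilon/2$ with probability $0.99$. Accept if the estimate is at most $2\varepsilon$ and $\mathrm{NCP}(B)\le n^C\varepsilon^{\gamma-1}$.

In the first case of Theorem 4, we accept with probability at least $0.65$. In the second case, note that $n^C\varepsilon^{\gamma-1}\le n^{-4}/\varepsilon$ and $\varepsilon\le n^{-4}$. For large $n$, every BNC of the permitted size therefore has $\mathrm{TV}(B)>3\varepsilon$, and we accept with probability at most $0.01$. Hence 3-SAT is in BPP. ■
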